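\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\longthmtitle}[1]{\mbox{}\textit{(#1):}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
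\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\rank}{rank}

\title{Shortest Experiments from Equilibrium for Data-Driven Control of Bilinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a single noise-free input/state experiment on an unknown discrete-time bilinear system can produce $T$-persistently exciting data, and how long it must last. With $n$ states and $m$ inputs, at least $L^\star=(mn+m+1)T+n-1$ samples are needed. For an experiment started at an equilibrium, we prove that such data exist if and only if the reachable states affinely span the state space. In that case, for every horizon $T$, almost every offline input of length exactly $L^\star$ produces them. This follows from an exact rank formula for analytic systems started at an equilibrium. We also characterize all initial states from which excitation is possible at every horizon, and show that from them almost every input of length $L^\star+mn(n+1)/2$ succeeds. As $n$ grows, the added term is optimal in the worst case up to a factor of two.
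\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{irect} data-driven methods replace the model of a plant by a matrix built from a recorded trajectory. They rely on a rank condition on this matrix, and the optimization problems they lead to grow with its number of columns. For linear plants, it is well understood how to meet the rank condition with few samples. For nonlinear plants, the matrix contains functions of the state that the experimenter cannot assign freely, and even the existence of a suitable experiment is in question. This paper studies existence and length of such experiments for bilinear systems.

\emph{Literature Review.} For controllable linear systems, the fundamental lemma~\cite{Willems} derives the rank condition from persistence of excitation of the input. The online designs in~\cite{Waarde,Camlibel} reduce the number of samples to the minimum. Experiments for certain classes of nonlinear systems have been obtained by scaling the input~\cite{DePersis} and by using impulses~\cite{Alsalti}. For bilinear systems, \cite{Dasgupta,SontagWang} study inputs that allow identification, \cite{Sattar,SattarSurvey} give finite-sample bounds in stochastic settings, and~\cite{Markovsky} performs data-driven simulation through a linear embedding. The zero-one law in~\cite{Boulle} says that, for analytic systems, either no input is informative or almost every input is. To apply it at a prescribed length, one must first find an informative input of that length, which is the main difficulty here.

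The closest work is that of Yuan and Cort\'es~\cite{YC}, who introduce $T$-persistently exciting data for bilinear systems and use them for optimal control over a horizon $T$. Their experiment design theorem~\cite[Thm.~III.7]{YC} states that an online algorithm eventually produces such data if the linear part $(\bA,\bB)$ is controllable, the initial state is zero, and the inputs are sufficiently small. It gives no bound on the length. For $T=1$, the work~\cite{Clarke} already proposes span reachability as the hypothesis and $n+m+mn$ as the length. Its argument, however, infers that the products $\bx(t)\otimes\bu(t)$ span $\real^{nm}$ from the fact that the factors span $\real^n$ and $\real^m$. This inference fails in general, for instance if $\bx(t)=\bu(t)\in\real^2$.

\emph{Statement of Contributions.} We consider noise-free input/state data from one trajectory. Our main result, Theorem~\ref{thm:main}, applies to experiments started at any equilibrium and improves~\cite[Thm.~III.7]{YC} in three ways. It replaces controllability of $(\bA,\bB)$ by a necessary and sufficient condition. It replaces finite termination by the least possible length $L^\star$, for all $n$, $m$, and $T$. Finally, it needs neither feedback nor small amplitudes, since almost every offline input succeeds. We also give an explicit one-parameter family of inputs of which only finitely many can fail. The proof rests on an exact formula for the largest rank of a data matrix of an analytic system started at an equilibrium. Our second result, Theorem~\ref{thm:any}, characterizes the initial states, equilibria or not, from which excitation is possible at every horizon. From these, at most $mn(n+1)/2$ further samples are needed, whatever the horizon, and we construct systems that need $(1/4-o(1))mn^2$. Lastly, we show that when the control problem and the experiment start at the same equilibrium, the data-based reformulation of~\cite{YC} is exact for almost every input of length $L^\star$, with no controllability assumption.

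\section{Problem Formulation}

We study\footnote{We write $[\mathbf{Y};\mathbf{Z}]$ for vertical concatenation, $\otimes$ for the Kronecker product, $e_i$ for the standard basis vectors, and $\mathbf{1}$ for the all-ones vector. For a subspace $\cV$, $\cV\otimes\real^m$ is the span of all $\bz\otimes\bu$ with $\bz\in\cV$ and $\bu\in\real^m$. ``Almost every'' refers to Lebesgue measure. We use the standard fact that the zero set of a nonzero real analytic function on $\real^k$ has measure zero, and is discrete if $k=1$.} the system
\begin{equation}\label{eq:sys}
\bx(t+1)=\bA\bx(t)+\bB\bu(t)+\bN(\bx(t)\otimes\bu(t)),
\end{equation}
with $\bx(t)\in\real^n$, $\bu(t)\in\real^m$, $n,m\ge1$, and unknown matrices $\bA$, $\bB$, $\bN$. A state is an \emph{equilibrium} if some constant input $\bar\bu$ keeps it fixed. The origin is always one, with $\bar\bu=\zero$. Put
\[
\bz(t)=[1;\bx(t)],\qquad \bv(t)=\bz(t)\otimes\bu(t),
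\]
so that~\eqref{eq:sys} becomes
\begin{equation}\label{eq:lin}
\bx(t+1)=\bA\bx(t)+[\bB\ \bN]\,\bv(t).
\end{equation}
An experiment of length $L$ applies $\bu(0),\dots,\bu(L-1)$ from $\bx(0)=\bx_0$ and records $\bx(0),\dots,\bx(L)$. For a horizon $1\le T\le L$, let $d=n+m(n+1)T$ and
\begin{align}
\phi(t)&=[\bx(t);\bv(t);\dots;\bv(t+T-1)]\in\real^d,\label{eq:phi}\\
\cG_T(L)&=[\phi(0)\ \phi(1)\ \cdots\ \phi(L-T)].\label{eq:G}
\end{align}
Up to the order of the rows, this is the matrix in~\cite[Def.~III.2]{YC}.

\begin{definition}\longthmtitle{$T$-persistently exciting data~\cite{YC}}
The data of an experiment are \emph{$T$-persistently exciting} if $\rank\cG_T(L)=d$.
\end{definition}

Since $\cG_T(L)$ has $L-T+1$ columns, this forces
\begin{equation}\label{eq:Lstar}
L\ge L^\star:=d+T-1=(mn+m+1)T+n-1,
\end{equation}
however the input is chosen. We ask for which systems and initial states $T$-persistently exciting data exist, and whether the bound~\eqref{eq:Lstar} can be attained without knowing the system.

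\section{$T$-Persistently Exciting Data of Minimum Length}

In this section we answer both questions for experiments that start at an equilibrium. We first find the space swept by each column of $\cG_T(L)$ as the input varies. The columns share their inputs, so the main task is then to make them independent along one trajectory.

\subsection{Span of the reachable states}

The lifted state obeys $\bz(t+1)=\bM(\bu(t))\bz(t)$, where
\[
\bM(\bu)=\begin{bmatrix}1&\zero\\ \bB\bu&\bA+\bN(I\otimes\bu)\end{bmatrix}
=:\bM_0+\sum_{i=1}^m u_i\bM_i .
\]
Let $\cV_k(\bx)$ be the span of the vectors $[1;\bx']$ with $\bx'$ reachable from $\bx$ in at most $k\ge0$ steps. Put $\cV(\bx)=\bigcup_k\cV_k(\bx)$ and $r(\bx)=\dim\cV(\bx)-1$. Thus $r(\bx)$ is the dimension of the affine hull of the set reachable from $\bx$.

\begin{definition}\longthmtitle{Spanning state}
A state $\bx$ is \emph{spanning} if $r(\bx)=n$.
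\end{definition}

At the origin this is the classical notion of span reachability~\cite{Rugh}, and the next fact is standard in that context.

\begin{lemma}\longthmtitle{Growth of the reachable span}\label{lem:growth}
$\cV(\bx)$ is the smallest subspace that contains $[1;\bx]$ and is invariant under $\bM_0,\dots,\bM_m$. Moreover,
\[
\dim\cV_k(\bx)\ge1+\min\{k,r(\bx)\},
\]
and the states that are not spanning form an algebraic set.
\end{lemma}
\begin{proof}
For fixed $\bz$, the vectors $\bM(\bu)\bz$, $\bu\in\real^m$, have the same span as $\bM_0\bz,\dots,\bM_m\bz$. Hence $\cV_{k+1}=\cV_k+\sum_{i=0}^m\bM_i\cV_k$. This chain starts in dimension one and increases strictly until it becomes constant, which gives the first two claims. In particular, $\cV(\bx)$ is spanned by the vectors $\bM_{i_1}\cdots\bM_{i_k}[1;\bx]$ with $0\le k\le n$. So $\bx$ fails to be spanning exactly when all minors of order $n+1$ formed from these vectors vanish.
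\end{proof}

By Lemma~\ref{lem:growth}, the origin is spanning if and only if no proper subspace of $\real^n$ contains $\operatorname{Im}\bB$ and is invariant under $\bA$ and all $\bN(I\otimes e_i)$. Controllability of $(\bA,\bB)$ implies this. The converse is false, as the system $x_1(t+1)=u(t)$, $x_2(t+1)=x_1(t)u(t)$ shows.

Let $\cW_t$ be the span of the values of $\phi(t)$ over all inputs, with $\bx_0$ fixed, and let $\Pi:\real^{n+1}\to\real^n$ delete the first coordinate.

\begin{lemma}\longthmtitle{Span of one column}\label{lem:column}
Let $\bx_0$ be an equilibrium and $\cV_k=\cV_k(\bx_0)$. Then
\[
\cW_t=\Pi\cV_t\times(\cV_t\otimes\real^m)\times\dots\times(\cV_{t+T-1}\otimes\real^m).
\]
\end{lemma}
\begin{proof}
The inclusion $\subseteq$ is clear. Since the system can wait at $\bx_0$, the values of $\bz(k)$ span $\cV_k$ for each $k$. Let $\theta=[\xi;\theta_1;\dots;\theta_T]$, partitioned as in~\eqref{eq:phi}, be orthogonal to $\cW_t$. The input $\bu(t+T-1)$ enters $\theta^\top\phi(t)$ only through the term $\theta_T^\top\bv(t+T-1)$, which is linear in it. This term therefore vanishes for all inputs, and $\theta_T\perp\cV_{t+T-1}\otimes\real^m$. Removing it and repeating the argument gives $\theta_j\perp\cV_{t+j-1}\otimes\real^m$ for every $j$, and finally $\xi\perp\Pi\cV_t$. This proves $\supseteq$.
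\end{proof}

\subsection{Offline experiment from an equilibrium}

The key step does not use bilinearity, so we state it for general dynamics and regressors. Its proof borrows two classical devices: Kronecker's substitution of powers of one variable for several variables, and the passage to a basis with distinct lowest terms, as used for Wronskians in~\cite{Bostan}. Here the exponents are arranged so that a delay of the input raises the variable to a power.

\begin{proposition}\longthmtitle{Exact rank of one trajectory from an equilibrium}\label{prop:rank}
Let $f:\real^n\times\real^m\to\real^n$ and $\psi:\real^n\times\real^{mT}\to\real^q$ be real analytic, with $f(\bx_0,\bar\bu)=\bx_0$. Consider $\bx(t+1)=f(\bx(t),\bu(t))$, $\bx(0)=\bx_0$, and
\[
\phi(t)=\psi(\bx(t),\bu(t),\dots,\bu(t+T-1)).
\]
Let $\rho_t$ be the dimension of the span of the values of $\phi(t)$ over all inputs, and let $K=L-T+1\ge1$. Then the largest rank of $[\phi(0)\ \cdots\ \phi(K-1)]$ over inputs of length $L$ is
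\begin{equation}\label{eq:mu}
\mu=\min\Big\{K,\ \min_{0\le t<K}(\rho_t+K-1-t)\Big\}.
\end{equation}
It is attained by almost every input. For every sufficiently large integer $b$, it is also attained by
\begin{equation}\label{eq:explicit}
u_i(t)=\bar u_i+\varepsilon^{\,b^{\,m(L-1-t)+i-1}},\quad 1\le i\le m,\ 0\le t<L,
\end{equation}
for all $\varepsilon$ outside a discrete subset of $\real$. If the entries of $\phi(K-1)$ are polynomials of degree at most one in each $u_i(t)$, then $b=2$ is allowed and this subset is finite.
\end{proposition}
\begin{proof}
\emph{Step 1: all columns come from one function.} List the input deviations backwards in time as $w=(w_0,\dots,w_{mL-1})$, where
\[
w_{m(L-1-t)+i-1}=u_i(t)-\bar u_i .
\]
Write the last column as $\phi(K-1)=\Phi(w)$, with $\Phi$ analytic. The map $Sw=(w_m,\dots,w_{mL-1},0,\dots,0)$ delays the input by one step and inserts $\bar\bu$ at time $0$. Because $\bx_0$ is an equilibrium, this delays the whole trajectory. Therefore
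\begin{equation}\label{eq:delay}
\phi(t)=\Phi(S^{K-1-t}w),\qquad 0\le t<K.
\end{equation}
The image of $S^{K-1-t}$ is the coordinate subspace $X_t$ of the first $m(t+T)$ variables. These subspaces increase with $t$. Hence $\phi(0),\dots,\phi(t)$ lie in the span of $\Phi(X_t)$, which has dimension $\rho_t$. There are $K-1-t$ other columns, so the rank never exceeds $\mu$. For the reverse inequality we may assume $\mu\ge1$.

\emph{Step 2: an adapted basis.} Order the monomials $w^\beta$ by declaring $\beta\prec\gamma$ if $\beta_l<\gamma_l$ at the largest index $l$ where they differ. This is a well-order, so the Taylor series at $0$ of a nonzero analytic function has a least monomial. Let $\mathcal{F}$ be the space spanned by the entries of $\Phi$. It has a basis $g_1,g_2,\dots$ whose least monomials satisfy $\beta^1\prec\beta^2\prec\cdots$. To obtain it, choose $g_1\in\mathcal{F}$ with the smallest least monomial, pass to the hyperplane of $\mathcal{F}$ on which the coefficient of that monomial vanishes, and repeat.

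The monomials in the variables of $X_t$ precede all others. If $w^{\beta^i}$ is not one of them, then $g_i$ contains none of them and vanishes on $X_t$. The remaining $g_i$ keep their distinct least monomials when restricted to $X_t$, so their restrictions are independent. By~\eqref{eq:delay}, the restriction of $\mathcal{F}$ to $X_t$ has dimension $\rho_t$. Consequently,
\begin{equation}\label{eq:support}
w^{\beta^i}\text{ involves only variables of }X_t\iff i\le\rho_t .
\end{equation}
Let $t_j=K-1-\mu+j$, $j=1,\dots,\mu$, index the last $\mu$ columns. By~\eqref{eq:mu}, $\mu\le\rho_{t_j}+\mu-j$, that is,
\begin{equation}\label{eq:hall}
j\le\rho_{t_j},\qquad j=1,\dots,\mu.
\end{equation}
In particular, $\dim\mathcal{F}\ge\mu$.

\emph{Step 3: reduction to one variable.} Let $b\ge2$ exceed all entries of $\beta^1,\dots,\beta^\mu$, and put $|\gamma|_b=\sum_l\gamma_lb^l$. If $i\le\mu$ and $\beta^i\prec\gamma$, with largest differing index $l$, then
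\[
|\gamma|_b-|\beta^i|_b\ge b^l-(b-1)\sum_{k<l}b^k=1 .
\]
Thus the numbers $a_i=|\beta^i|_b$ satisfy $a_1<\dots<a_\mu$, and every monomial $w^\gamma\ne w^{\beta^i}$ of $g_i$ has $|\gamma|_b>a_i$.

The input~\eqref{eq:explicit} is $w_l(\varepsilon)=\varepsilon^{b^l}$. Put $c_j=b^{m(\mu-j)}$, so that $c_1>\dots>c_\mu$. Coordinate $l$ of $S^{\mu-j}w(\varepsilon)$ equals $\varepsilon^{c_jb^l}$ if $w_l$ is a variable of $X_{t_j}$, and zero otherwise. Define the $\mu\times\mu$ matrix $\mathbf{E}(\varepsilon)$ by
\[
E_{ij}(\varepsilon)=g_i(S^{\mu-j}w(\varepsilon)).
\]
Then $E_{ij}$ vanishes at $\varepsilon=0$ to order at least $a_ic_j$. By~\eqref{eq:support} and~\eqref{eq:hall}, the least monomial of $g_j$ survives in $E_{jj}$, so $E_{jj}$ has order exactly $a_jc_j$.

\emph{Step 4: the determinant.} If $i<i'$ and $j<j'$, then
\[
(a_ic_{j'}+a_{i'}c_j)-(a_ic_j+a_{i'}c_{j'})=(a_{i'}-a_i)(c_j-c_{j'})>0 .
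\]
Hence the identity is the only permutation $\omega$ that minimizes $\sum_ia_ic_{\omega(i)}$. In the expansion of $\det\mathbf{E}(\varepsilon)$, the diagonal product therefore has strictly lower order than every other term. So $\det\mathbf{E}$ is a nonzero analytic function, and its zeros form a discrete set.

By~\eqref{eq:delay}, $\mathbf{E}(\varepsilon)$ is a constant matrix times $[\phi(t_1)\ \cdots\ \phi(t_\mu)]$. Away from those zeros, the data matrix thus has rank $\mu$. One of its minors of order $\mu$ is then a nonzero analytic function of the input, so almost every input gives rank $\mu$. Under the last hypothesis of the statement, all entries of the $\beta^i$ are $0$ or $1$, so $b=2$ is allowed, and $\det\mathbf{E}$ is a polynomial.
\end{proof}

We are now ready to state the main result.

\begin{theorem}\longthmtitle{Shortest experiment from an equilibrium}\label{thm:main}
Let $\bx_0$ be an equilibrium of~\eqref{eq:sys} with input $\bar\bu$, let $T\ge1$, and put
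\[
d_0=\dim\Pi\cV(\bx_0)+m(r(\bx_0)+1)T .
\]
For every $L\ge T$, the largest rank of $\cG_T(L)$ over experiments from $\bx_0$ is
\begin{equation}\label{eq:rank}
\min\{L-T+1,\ d_0\}.
\end{equation}
It is attained by almost every input, and by~\eqref{eq:explicit} with $b=2$ for all but finitely many $\varepsilon$. In particular, the following are equivalent:
\begin{enumerate}
\item $\bx_0$ is spanning;
\item some experiment from $\bx_0$, of any length, gives $T$-persistently exciting data;
\item almost every input of length $L^\star$, applied from $\bx_0$, gives $T$-persistently exciting data.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\bz(t)=\bM(\bu(t-1))\cdots\bM(\bu(0))\bz(0)$, the entries of~\eqref{eq:phi} have degree at most one in each scalar input. So Proposition~\ref{prop:rank} applies with $b=2$ and $\rho_t=\dim\cW_t$. By Lemmas~\ref{lem:growth} and~\ref{lem:column}, we have $\rho_t\le d_0$ for all $t$, with equality if $t\ge r(\bx_0)$. If $t<r(\bx_0)$, the same lemmas give $\rho_t\ge m\dim\cV_t\ge t+1$. In both cases,
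\[
\rho_t+K-1-t\ge\min\{K,d_0\},\qquad 0\le t<K,
\]
and for $t=K-1$ the left side is at most $d_0$. Hence~\eqref{eq:mu} equals~\eqref{eq:rank}. The equivalence follows because $d_0=d$ if $\bx_0$ is spanning and $d_0<d$ otherwise.
\end{proof}

\begin{remark}\longthmtitle{Comparison with the online design}
Under the hypotheses of~\cite[Thm.~III.7]{YC}, the origin is a spanning equilibrium. Theorem~\ref{thm:main} then says that the deterministic input~\eqref{eq:explicit}, with $\bar\bu=\zero$, $b=2$, and $L=L^\star$, succeeds for every sufficiently small $\varepsilon>0$. This input is mainly of theoretical use, since its entries have very different sizes. A simpler design is to draw the input sequence from any distribution with a density, which succeeds with probability one and can respect any input constraint set with nonempty interior. We do not use the scaling result~\cite[Prop.~III.5]{YC}. \hfill$\rhd$
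\end{remark}

\begin{remark}\longthmtitle{Exceptional inputs cannot be removed}
No deterministic rule independent of the system, even an online rule of unlimited duration, succeeds from the origin for all systems with $(\bA,\bB)$ controllable. Take $n=1$ and $m=2$. The state is zero until the rule first applies a nonzero input $\mathbf{c}$, so $\mathbf{c}$ does not depend on the system. (A rule that never applies one fails.) For
\[
x(t+1)=x(t)+(1-x(t))\,\mathbf{c}^\top\bu(t)/\|\mathbf{c}\|^2,
\]
the pair $(\bA,\bB)$ is controllable, but the state equals $1$ forever once $\mathbf{c}$ has been applied. If $\eta\ne\zero$ is orthogonal to $\mathbf{c}$, then $(1-x(t))\eta^\top\bu(t)=0$ for all $t$, which is a linear relation among the rows of $\cG_T(L)$. \hfill$\rhd$
\end{remark}

\section{Experiments from Arbitrary Initial States}

Away from equilibria, a spanning initial state is no longer enough. For $x(t+1)=0$, the state $x_0=1$ is spanning, but no experiment from it is $2$-persistently exciting. The right condition is the following.

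\begin{definition}\longthmtitle{Persistently spanning state}
A state $\bx_0$ is \emph{persistently spanning} if, for every $t\ge0$, some state reachable from $\bx_0$ in exactly $t$ steps is spanning.
\end{definition}

Spanning equilibria have this property. So does every spanning state if $\bA+\bN(I\otimes\bu)$ is invertible for some $\bu$, for instance if $\bA$ is invertible. Indeed, if $[1;\bx']=\bM(\bu)[1;\bx]$, then $\cV(\bx')$ is invariant under $\bM(\bu)$ and hence under its inverse. It thus contains $[1;\bx]$, and $\cV(\bx')=\cV(\bx)$.

The next proof uses the shift of left kernel vectors from~\cite{Waarde} and~\cite[Prop.~III.6]{YC}. We add a count of the intervals on which the rank stalls, suggested by the way recursion lengths grow in the Berlekamp--Massey algorithm~\cite{Massey}.

\begin{theorem}\longthmtitle{Experiment length from an arbitrary state}\label{thm:any}
For any system~\eqref{eq:sys} and any $\bx_0\in\real^n$, the following are equivalent:
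\begin{enumerate}
\item $\bx_0$ is persistently spanning;
\item for every $T$, some experiment from $\bx_0$ gives $T$-persistently exciting data;
\item for every $T$, almost every input of length $L^\star+mn(n+1)/2$, applied from $\bx_0$, gives $T$-persistently exciting data.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (iii) implies (ii). Assume (ii), fix $t$, and take $T$-persistently exciting data with $T=t+1$. The last block row of $\cG_T(L)$ has full row rank, so $\bz(t),\dots,\bz(L-1)$ span $\real^{n+1}$. Hence $\bx(t)$ is spanning, and (i) holds.

Now assume (i). Put $\Delta=mn(n+1)/2$ and $L=L^\star+\Delta$, so that $\cG_T(L)$ has $K=d+\Delta$ columns. For $0\le k\le K$, let $\mu_k$ be the largest rank of the first $k$ columns over all inputs. By (i) and Lemma~\ref{lem:growth}, every input outside a finite union of proper algebraic sets attains all the $\mu_k$ and makes $\bx(0),\dots,\bx(L)$ spanning. Fix such an input, and let $\cK_k$ be the left kernel of its first $k$ columns. We suppose $\cK_K\ne\{\zero\}$ and derive a contradiction.

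Call $k\in\{0,\dots,K-1\}$ \emph{idle} if $\mu_{k+1}=\mu_k$. There are $K-\mu_K\ge\Delta+1$ idle indices. Split them into maximal runs of consecutive integers. For a run $k,\dots,k+\ell-1$, let
\[
\cK:=\cK_k=\dots=\cK_{k+\ell},\qquad p:=\dim\pi\cK,
\]
where $\pi$ maps $\theta=[\xi;\theta_1;\dots;\theta_T]$ to $\theta_T$. If $\pi\theta=\zero$, define
\[
\sigma\theta=\big[\bA^\top\xi;\ [\bB\ \bN]^\top\xi;\ \theta_1;\dots;\theta_{T-1}\big].
\]
By~\eqref{eq:lin}, $\theta^\top\phi(t+1)=(\sigma\theta)^\top\phi(t)$. Since $\cK=\cK_{k+1}=\cK_k$, it follows that
\begin{equation}\label{eq:shift}
\theta\in\cK,\ \pi\theta=\zero\quad\Longrightarrow\quad\sigma\theta\in\cK .
\end{equation}
Note also that $\cK=\cK_{k+1}$ is orthogonal to $\phi(0)$.

\emph{Step 1: every run has $p\ge1$.} Suppose $p=0$ and let $\theta\in\cK$. By~\eqref{eq:shift}, all iterates $\sigma^j\theta$ are defined, lie in $\cK$, and have zero last block. Reading off these blocks in turn gives $\theta_T=\dots=\theta_1=\zero$, and then $\xi^\top\bA^j[\bB\ \bN]=\zero$ for all $j\ge0$. Thus $\sigma^j\theta=[(\bA^\top)^j\xi;\zero]$, and orthogonality to $\phi(0)$ gives $\xi^\top\bA^j\bx_0=0$. By~\eqref{eq:lin}, $\xi$ is orthogonal to every state reachable from $\bx_0$. As $\bx_0$ is spanning, $\xi=\zero$. So $\cK=\{\zero\}$, contrary to $\cK\supseteq\cK_K\ne\{\zero\}$.

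\emph{Step 2: every run has $\ell\le n+1-\lceil p/m\rceil$.} The first $k$ columns and the state $\bx(k+T-1)$ do not depend on the inputs from time $k+T-1$ on. Change those inputs arbitrarily. The first $k$ columns still have rank $\mu_k=\mu_{k+\ell}$, and no input gives the first $k+\ell$ columns a larger rank. Hence $\theta^\top\phi(k+j)=0$ for all $\theta\in\cK$, all $0\le j<\ell$, and all such changes. Varying $\bu(k+T-1+j)$, which enters only the last block of $\phi(k+j)$, shows that $\pi\theta$ is orthogonal to $\bz(k+T-1+j)\otimes\bu$ for every $\bu$. Therefore
\[
\pi\cK\ \perp\ \cV_{\ell-1}(\bx(k+T-1))\otimes\real^m .
\]
Since $\bx(k+T-1)$ is spanning, Lemma~\ref{lem:growth} gives $p\le m(n+1-\min\{\ell,n+1\})$. Together with $p\ge1$, this proves the claim.

\emph{Step 3: different runs have different values of $p$.} Let a later run start at $k'$, with kernel $\cK'=\cK_{k'}$. An index that is not idle separates the two runs, so $\cK'\subsetneq\cK$. If the values of $p$ agree, then $\pi\cK'=\pi\cK$. Each $\theta\in\cK$ can then be written as $\theta'+\theta''$, with $\theta'\in\cK'$, $\theta''\in\cK$, and $\pi\theta''=\zero$. We show by induction that $\cK\perp\phi(t)$ for all $t<k'$. This holds for $t=0$. If $1\le t<k'$ and it holds for $t-1$, then by~\eqref{eq:shift},
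\[
\theta^\top\phi(t)=\theta'^\top\phi(t)+(\sigma\theta'')^\top\phi(t-1)=0 .
\]
Hence $\cK\subseteq\cK'$, which is impossible.

By Steps 1--3, the number of idle indices is at most
\[
\sum_{p=1}^{m(n+1)}\big(n+1-\lceil p/m\rceil\big)=m\sum_{i=0}^{n}i=\Delta .
\]
This contradicts the earlier count. So $\cK_K=\{\zero\}$, which proves (iii).
\end{proof}

The order of the additional term cannot be improved.

\begin{proposition}\longthmtitle{Cost of starting away from equilibrium}\label{prop:lower}
For every $m\ge1$ and infinitely many $n$, there are a system~\eqref{eq:sys} and a persistently spanning state $\bx_0$ with the following property. For infinitely many $T$, including $T=1$, every experiment from $\bx_0$ that gives $T$-persistently exciting data has
\[
L\ge L^\star+\tfrac14m(n+1)^2-(m+2)(n+1).
\]
\end{proposition}
\begin{proof}
Fix $h\ge1$. Take as vertices the $\nu=((m+1)^{h+1}-1)/m$ words of length at most $h$ in the letters $0,\dots,m$, together with $\nu$ further vertices arranged in a path. Put $D=2\nu$ and $n=D-1$. The letter $i$ acts on a word of length less than $h$ by appending $i$. Every letter sends the words of length $h$ to the first vertex of the path, each vertex of the path to the next, and the last one to the empty word. Every vertex can be reached from every other. The vertices fall into $\tau=h+1+\nu$ levels, given by the distance from the empty word, and each letter raises the level by one modulo $\tau$.

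Let $\bP_i\in\real^{D\times D}$ be the matrix of the letter $i$, so that $\mathbf{1}^\top\bP_i=\mathbf{1}^\top$. Consider
\[
\by(t+1)=\Big(\bP_0+\sum_{i=1}^mu_i(t)(\bP_i-\bP_0)\Big)\by(t)
\]
on the invariant hyperplane $\mathbf{1}^\top\by=1$, with $\by(0)$ the basis vector of the empty word. The hyperplane contains a fixed point $\bar\by$ of $\bP_0$, namely the average over a cycle of the letter $0$. Let the columns of $\mathbf{F}$ be a basis of $\mathbf{1}^\perp$. In the coordinates $\by=\bar\by+\mathbf{F}\bx=[\bar\by\ \mathbf{F}]\bz$, the system has the form~\eqref{eq:sys}. The inputs $\zero,e_1,\dots,e_m$ realize the letters. Hence every vertex is a spanning state, and the initial state is persistently spanning.

Form $\widehat\cG$ as in~\eqref{eq:G} from the columns
\[
[\by(t);\ \by(t)\otimes\bu(t);\ \dots;\ \by(t+T-1)\otimes\bu(t+T-1)].
\]
It has $d+1$ rows, and $\cG_T(L)$ is a constant matrix times $\widehat\cG$. For $T$-persistently exciting data, the left kernel of $\widehat\cG$ thus has dimension at most one.

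Let $T=a\tau+1$ with $a\ge0$ an integer. Select the rows of the block $\by(t)$ that belong to level $h$ and, for $0\le j<T$, the rows of the block $\by(t+j)\otimes\bu(t+j)$ that belong to level $h+j$ modulo $\tau$. Their number is
\[
\kappa=(m+1)^h+m\big(aD+(m+1)^h\big)=maD+\tfrac12mD+1 .
\]
For every input, $\by(t)$ is supported on level $t$ modulo $\tau$. The selected rows therefore vanish in column $t$ unless $t\equiv h\pmod\tau$. They have rank at least $\kappa-1$, so at least $\kappa-1$ such columns occur, and $L-T+1\ge(\kappa-2)\tau+1$. Using $d=(m+1)D-1+maD\tau$ and $\tau\ge D/2$, we obtain
\begin{align*}
L-L^\star&\ge(\tfrac12mD-1)\tau-(m+1)D+2\\
&\ge\tfrac14mD^2-(m+2)D .\qedhere
\end{align*}
\end{proof}

\section{Data-Driven Control Design}

We return to the control problem of~\cite{YC}. Given $\bx_0$, a target $\bx_{\mathrm f}$, and positive semidefinite $\mathbf{Q}$ and $\mathbf{R}$, problem (P1) is to minimize
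\[
\sum_{j=0}^{T-1}\hat\bx(j)^\top\mathbf{Q}\hat\bx(j)+\hat\bu(j)^\top\mathbf{R}\hat\bu(j)
\]
over the trajectories $(\hat\bx,\hat\bu)$ of~\eqref{eq:sys} with $\hat\bx(0)=\bx_0$ and $\hat\bx(T)=\bx_{\mathrm f}$. Its data-based version (P2) has the same cost and endpoints, but replaces the dynamics by the requirement that, for some $\alpha=(\alpha_0,\dots,\alpha_{L-T})$,
\begin{equation}\label{eq:P2}
\begin{aligned}
\hat\bx(j)&=\textstyle\sum_t\alpha_t\bx(t+j),&&0\le j\le T,\\
[1;\hat\bx(j)]\otimes\hat\bu(j)&=\textstyle\sum_t\alpha_t\bv(t+j),&&0\le j<T .
\end{aligned}
\end{equation}
By~\cite[Thm.~IV.1]{YC}, the two problems are equivalent if the data are $T$-persistently exciting. The rank formula~\eqref{eq:rank} extends this to equilibria from which no such data can be collected.

\begin{theorem}\longthmtitle{Exact reformulation without controllability}\label{thm:control}
Let $\bx_0$ be an equilibrium of any system~\eqref{eq:sys}, and let $L\ge d_0+T-1$, as is the case for $L=L^\star$. For almost every input of length $L$ applied from $\bx_0$, problems (P1) and (P2) with initial state $\bx_0$ have the same feasible trajectories for every $\bx_{\mathrm f}$, and hence the same optimal ones.
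\end{theorem}
\begin{proof}
If~\eqref{eq:P2} holds, then~\eqref{eq:lin} shows that $(\hat\bx,\hat\bu)$ is a trajectory of~\eqref{eq:sys}. For the converse, let $\cW$ be the product of $\Pi\cV(\bx_0)$ with $T$ copies of $\cV(\bx_0)\otimes\real^m$. This space has dimension $d_0$ and contains all columns of $\cG_T(L)$. By Theorem~\ref{thm:main}, $\operatorname{Im}\cG_T(L)=\cW$ for almost every input. For any trajectory $(\hat\bx,\hat\bu)$ from $\bx_0$, the vector $\hat\phi(0)$ formed as in~\eqref{eq:phi} lies in $\cW$, so it equals $\cG_T(L)\alpha$ for some $\alpha$. This gives the second line of~\eqref{eq:P2}, and the first line for $j=0$. The first line for $j\ge1$ follows from~\eqref{eq:lin} by induction.
\end{proof}

\section{Examples}

In all three simulations of~\cite[Sec.~V]{YC}, full rank is observed numerically at a length equal to $L^\star$. Theorem~\ref{thm:main} shows that this is the typical behavior of those systems. In the first and third, $\bB=\zero$, so~\cite[Thm.~III.7]{YC} does not apply.

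\begin{example}\longthmtitle{Scalar population model}
For $x(t+1)=x(t)+0.1x(t)u(t)$, every $x_0\ne0$ is a spanning equilibrium. With $T=20$, almost every input of length $L^\star=60$ succeeds from it. \hfill$\rhd$
\end{example}

\begin{example}\longthmtitle{Five states and one input}
In~\cite[Ex.~V.2]{YC}, $\bN$ is diagonal with distinct entries and $\bB$ has no zero entry. Hence $\bB,\bN\bB,\dots,\bN^4\bB$ are independent and the origin is spanning. With $T=10$, almost every input of length $L^\star=74$ succeeds, so no online design is needed. \hfill$\rhd$
\end{example}

\begin{example}\longthmtitle{Three states and two inputs}
In~\cite[Ex.~V.3]{YC}, $e_3$ is an equilibrium with $\bar\bu=\zero$. One step reaches the whole plane $x_3=1$, and a second step can leave it, so $e_3$ is spanning. With $T=50$, almost every input of length $L^\star=452$ succeeds from $e_3$. \hfill$\rhd$
\end{example}

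\section{Conclusions}

For noise-free bilinear systems started at an equilibrium, we have shown that $T$-persistently exciting data, whenever they exist, are produced by almost every offline input of the least possible length. We have also characterized the initial states that allow excitation at every horizon, and bounded the additional samples they need independently of the horizon. Several questions remain open: the exact constant, between $1/4$ and $1/2$, in the worst-case term of order $mn^2$; whether $L^\star$ samples suffice from every spanning state when $\bA$ is invertible; and how well conditioned a shortest experiment can be, which matters for noisy data.

\end{document}
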